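\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Consensus-based optimization with an approximated gradient step converges globally with two particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extra-step consensus-based optimization (ESCBO) algorithm of Wei, Wu and Bian for nonsmooth nonconvex problems. Their error estimate controls the essential infimum of the objective value at the consensus point, and it requires an initial spread of order $1/\beta$, where $\beta$ is the inverse temperature. First, we prove that for suitable parameters this value converges in probability to the global minimum, for any fixed number $N\ge2$ of particles and any absolutely continuous initial law. The objective is Lipschitz and coercive, has null level sets, and satisfies a coupling condition that an exact penalty always enforces. Second, for smooth objectives we replace the rate $\mathcal O(\log\beta/\beta)$ by a high-probability bound with no term in $\beta$. Only the finite-difference bias and a geometrically decaying term remain. Third, we show that the gradient step is needed: without it, the first result fails in every dimension $d\ge3$, uniformly over the drift and noise parameters with negative Lyapunov exponent.
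\end{abstract}

\section{Introduction}\label{sec1}

Many problems in science and machine learning take the form
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is neither convex nor smooth and only its values are available. Consensus-based optimization (CBO) \cite{Pinnau,Carrillo} approaches \eqref{problem} with $N$ particles. They drift toward their average with weights $\mathrm e^{-\beta f}$ and are perturbed in proportion to their distance from it.

Most global guarantees for CBO rely on a large swarm. Fornasier, Klock and Riedl \cite{FKR} prove convergence through the mean-field limit, and Riedl \cite{Riedl} includes gradient information in that analysis. Bonandin, Riedl and Veneruso \cite{BRV} obtain mean-square estimates for the discrete scheme. For a variant with non-vanishing noise, Bianchi, Dragomir and Priser \cite{BDP} bound the long-time mean-square error of a particle by $\mathcal O(1/\beta)$ plus terms that vanish as $N\to\infty$. Byeon, Ha and Won \cite{BHW} replace the weighted average by the best particle. If a minimizer lies in the support of the initial law, they reach accuracy $\varepsilon$ with probability at least $1-(1-P_\varepsilon)^N$ for some $P_\varepsilon>0$.

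A second line of work keeps $N$ fixed and drives all particles by the same noise. It goes back to the vanilla-CBO algorithm of Ha, Jin and Kim \cite{HJK}. Wei, Wu and Bian \cite{WWB} add a forward-difference gradient $g$ and obtain the ESCBO algorithm
\begin{equation}\label{escbo}
\begin{cases}
x^{i,k+1}=x^{i,k}-\lambda(x^{i,k}-\bar x^k)-(x^{i,k}-\bar x^k)\odot\eta^k-\alpha_kg(x^{i,k}),\\[2pt]
\displaystyle\bar x^k=\frac{\sum_{i=1}^Nx^{i,k}\mathrm e^{-\beta f(x^{i,k})}}{\sum_{i=1}^N\mathrm e^{-\beta f(x^{i,k})}},
\end{cases}
\end{equation}
where the $\eta^k_l$ are i.i.d.\ $\mathcal N(0,\delta^2)$ and $\alpha_k\ge0$. Vanilla-CBO is the case $\alpha_k\equiv0$. For Lipschitz $f$, $(1-\lambda)^2+\delta^2<\frac12$ and $\sum_k\alpha_k<\infty$, the particles have a common limit $x_\infty$. The main theorem of \cite{WWB}, Theorem 5.1, assumes a unique minimizer and well-prepared data, and states that
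\begin{equation}\label{old}
\operatorname*{ess\,inf}f(x_\infty)-\min f\le E(\beta),\qquad \lim_{\beta\to\infty}E(\beta)=0.
\end{equation}
For a smooth nondegenerate minimum they obtain $E(\beta)=\mathcal O(\log\beta/\beta)$. The recent Hilbert-space estimate of Herty, Huang and Kouhkouh \cite{HHK} is also a bound on the essential infimum for well-prepared data.

Estimate \eqref{old} gives no lower bound on the probability of a good outcome. Moreover, its preparedness condition forces the standard deviation of the initial law to be $\mathcal O(1/\beta)$, so for a fixed initial law the condition fails when $\beta$ is large. In this paper, we remove both restrictions without enlarging the swarm.

\medskip
\noindent\textbf{Contributions.} All results concern the iteration \eqref{escbo} with finite $\beta$.
\begin{itemize}
\item For Lipschitz $f$, we give a sequence of noise levels and summable step sizes, indexed by $n$, such that
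\[
\lim_{n\to\infty}\limsup_{\beta\to\infty}\PP\left(f(x_\infty)-\min f>n^{-1/(4d)}\right)=0
\]
(Theorem \ref{th-main}). The sequence depends only on $d$ and $\lambda$. Any fixed $N\ge2$ is allowed, the minimizer need not be unique, and the initial law may be concentrated at a spurious local minimizer.
\item For smooth $f$ and any prescribed confidence, we prove $f(x_\infty)-\min f\le C(\omega^{2K_2}+\sigma^2)$ for all $\beta\ge\beta_0$ (Theorem \ref{th-rate}). Here $\omega<1$, $K_2$ is the number of final gradient steps and $\sigma$ is the difference interval. Neither $N$ nor $\beta_0$ depends on the accuracy.
\item For $d\ge3$, we show that vanilla-CBO remains trapped with probability close to one on problems covered by Theorem \ref{th-main} (Theorem \ref{th-vanilla}).
\end{itemize}

The mechanism is as follows. Without the gradient step, the logarithms of the $d$ coordinate spreads of the swarm perform independent random walks. A jump to a distant well needs several spreads to be of order one at the same time, and transience prevents this when $d\ge3$. The gradient step transfers a small amount of spread from one coordinate to all the others, and noise close to the consensus threshold amplifies it.

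Several ingredients have precedents. The multiplicative structure of particle differences is used in \cite{HJK}, and the best-particle dynamics with its monotone best value is studied in \cite{BHW}. For particle swarm optimization, Schmitt and Wanka \cite{SW} identified stagnation caused by spread concentrating on one axis. Forced random moves are used there as a remedy \cite{BSW}. The strong response of multiplicative systems to weak coupling is known in physics as coupling sensitivity \cite{Daido}.

Section \ref{sec2} collects the tools, and Section \ref{sec3} states the assumptions. Section \ref{sec4} treats consensus and the limit $\beta\to\infty$. The error estimates are proved in Section \ref{sec5}, and the comparison with vanilla-CBO in Section \ref{sec6}.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Distances, diameters and Lipschitz constants refer to $|\cdot|$. The vectors $e_l$ form the standard basis, $\mathbf 1=\sum_le_l$, $[N]=\{1,\dots,N\}$, and $\odot$ is the componentwise product. We set $f^*=\min f$ and let $x^*$ be a global minimizer. Positive constants $c,C$ may change from line to line.

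Throughout, $\delta>0$ and
\[
\theta^k_l:=1-\lambda-\eta^k_l,\qquad \Lambda(\lambda,\delta):=\E\log|\theta^0_1|.
\]
By Jensen's inequality, $\Lambda\le\frac12\log((1-\lambda)^2+\delta^2)$. Hence the Lyapunov exponent $\Lambda$ is negative in the parameter range of \cite{WWB}. The $\sigma$-algebra $\F_k$ is generated by the initial points and $\theta^0,\dots,\theta^{k-1}$.

\subsection{Probabilistic tools}
Besides Wald's identities, we use the following classical results.

\begin{proposition}[\cite{Kingman,Feller,Billingsley}]\label{classical}
Let $S_k=\xi_1+\dots+\xi_k$ have i.i.d.\ steps with mean $m$ and variance $\nu\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $m<0$, then $\E\sup_{k\ge0}S_k\le\nu/(2|m|)$.
\item[(ii)] The distribution function of $(S_k-km)/\sqrt{k\nu}$ differs from the standard normal one by at most $3\,\E|\xi_1-m|^3\nu^{-3/2}k^{-1/2}$.
\item[(iii)] Let the step law depend on $h\to\infty$, with bounded third absolute moments, $\nu\to\nu_0>0$ and $m\sqrt h\to0$. Then the linear interpolation of $k/h\mapsto S_k/\sqrt h$ converges weakly in $C[0,1]$ to Brownian motion with variance $\nu_0$.
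\item[(iv)] For a renewal process with gap $T\in\{1,2,\dots,\infty\}$, the probabilities of a renewal at time $k$ have Ces\`aro limit $1/\E T$.
\end{itemize}
\end{proposition}

Fix $\lambda\in(0,2)$. The function $\Lambda(\lambda,\cdot)$ is continuous, stays below a negative constant near $0$, and tends to $\infty$ as $\delta\to\infty$. For every large integer $n$ we can therefore choose $\delta_n$ with
\begin{equation}\label{deltan}
\Lambda(\lambda,\delta_n)=-1/n,
\end{equation}
and these numbers lie in a compact subset of $(0,\infty)$. For $\lambda=1$ one has $\delta_n=\sqrt{2\mathrm e^{\gamma_E}}\,\mathrm e^{-1/n}\approx1.887\,\mathrm e^{-1/n}$, where $\gamma_E$ is Euler's constant.

With $\delta=\delta_n$, the following bounds hold uniformly in $n$. The density of $\theta^0_1$ is bounded above, and it is bounded away from zero on each compact set. The variable $\xi=\log|\theta^0_1|$ satisfies $\operatorname{Var}\xi\ge c$ and $\E\mathrm e^{|\xi|/2}\le C$.

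\begin{lemma}\label{le-walk}
Let $S_k$ be the random walk with steps distributed as $\xi$, and let $h=\lceil\log^2n\rceil$.
\begin{itemize}
\item[(i)] For all $\epsilon,B>0$ there is $c>0$ such that, for large $n$ and all $|a|\le B$,
\[
\PP\left(|S_k-a(k/h)\log n|\le\epsilon\log n\ \text{ for all }k\le h\right)\ge c.
\]
\item[(ii)] For large $n$, $\PP(\max_{4h\le k\le n}S_k<\log n)\le Cn^{-1/3}\log n$.
\item[(iii)] Take $d$ independent copies of the walk. Let $0=T_0<T_1<\cdots$ be the times at which all copies equal their running minima. Then $\E T_j\le Cjn^{2d}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise the probability tends to zero along a subsequence on which $a$ and $\operatorname{Var}\xi$ converge. This contradicts Proposition \ref{classical}(iii), because an open tube around a linear path has positive Wiener measure.

(ii) Let $\tilde S_k=S_k+k/n$ be the centered walk, and let $\xi^*$ be the largest modulus of its first $n$ steps. The exponential moment gives $\E(\xi^*)^2\le C\log^2n$. Put $n'=n-4h$. For $0<x\le n^{1/3}$, let $\tau$ be the minimum of $n'$ and the exit time of $\tilde S$ from $(-n^{1/3},x)$. Wald's identities yield
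\[
c\,\E\tau\le\E\tilde S_\tau^2\le Cn^{2/3},\qquad
0=\E\tilde S_\tau\le x+\E\xi^*-n^{1/3}\,\PP(\tilde S_\tau\le-n^{1/3}).
\]
Hence
\[
\PP\Big(\max_{k\le n'}\tilde S_k<x\Big)\le\PP(\tau=n')+\PP(\tilde S_\tau\le-n^{1/3})\le C(x+\log n)n^{-1/3}.
\]
The final bound is trivial for $x>n^{1/3}$. Apply it to the walk restarted at time $4h$, with $x=1+\log n+|\tilde S_{4h}|$, and use $\E|\tilde S_{4h}|\le C\log n$.

(iii) Let $T=\inf\{k\ge1:S_k\le0\}$ and $T'=\min\{T,k\}$. Since $S_{T'-1}\ge0$,
\[
\E T'/n=-\E S_{T'}\le\E|\xi_{T'}|\le\Big(\E\sum_{p\le T'}\xi_p^2\Big)^{1/2}=(\E T'\,\E\xi^2)^{1/2}.
\]
Letting $k\to\infty$ gives $\E T\le Cn^2$. The times at which one copy equals its running minimum form a renewal process with gap $T$. By time reversal, $k$ is such a time with probability $\pi_k=\PP(S_1\le0,\dots,S_k\le0)$. This sequence is nonincreasing, so $\pi_k\to1/\E T$ by Proposition \ref{classical}(iv). The $T_j$ also form a renewal process, with renewal probabilities $\pi_k^d$. The same proposition gives $\E T_1=(\E T)^d\le Cn^{2d}$.
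\end{proof}

\subsection{Gradient estimation}
Let $f$ be $L$-Lipschitz. We call a field $G:\R^d\to\R^d$ \emph{admissible} if $|G|\le L$ and $G$ is Lipschitz with some constant $L_G>0$. The estimator in \eqref{escbo} is
\[
g_l(x)=\frac{f(x+\sigma e_l)-f(x)}{\sigma},\qquad l\in[d],\quad\sigma>0.
\]
It is admissible with $L_G=2L/\sigma$. If $\nabla f$ is $L_G$-Lipschitz, then the formula $g_l(x)=\int_0^1\partial_lf(x+t\sigma e_l)\,\mathrm dt$ shows that $g$ and $\nabla f$ are both admissible with this constant, and
\begin{equation}\label{bias}
|g-\nabla f|\le L_G\sigma .
\end{equation}

\section{The ESCBO algorithm and its best-particle limit}\label{sec3}

We compare \eqref{escbo} with a simpler process that has the same initial points and the same noise. Given an admissible $G$, set $y^{i,0}=x^{i,0}$ and
\begin{equation}\label{best}
y^{i,k+1}=y^{\star,k}+\theta^k\odot(y^{i,k}-y^{\star,k})-\alpha_kG(y^{i,k}).
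\end{equation}
Here $y^{\star,k}$ is the position of the \emph{leader}, the particle of least index among those with the smallest value of $f$. Let $b_k=f(y^{\star,k})$. The leader moves by at most $\alpha_kL$, so its value at time $k+1$ is at most $b_k+\alpha_kL^2$. In particular,
\begin{equation}\label{mono}
b_{k+1}\le b_k+\alpha_kL^2.
\end{equation}

The next two assumptions are in force for the rest of the paper.

\begin{assumption}\label{ass1}
The function $f$ is $L$-Lipschitz, $f(x)\to\infty$ as $|x|\to\infty$, and every level set $\{f=t\}$ has Lebesgue measure zero.
\end{assumption}

\begin{assumption}\label{ass2}
There are $N\ge2$ particles. Their initial positions are i.i.d.\ with an absolutely continuous law $\rho$ and are independent of the noise.
\end{assumption}

The following property lets the gradient step pass spread from one coordinate to the others.

\begin{definition}\label{def-couple}
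A field $G$ \emph{couples the coordinates of $f$} if every line parallel to a coordinate axis contains a point $y$ such that $G_l(y)\ne G_l(x)$ for all $l\in[d]$ and all minimizers $x$ of $f$ on that line.
\end{definition}

This holds, for example, if $G$ is continuous, $f$ has finitely many minimizers on each such line, and no $G_l$ is constant on a segment of such a line. Indeed, the excluded points $y$ then form a finite union of nowhere dense subsets of the line. The property can also be enforced without changing the solutions of the problem.

\begin{proposition}\label{pr-penalty}
Let $f_0$ satisfy Assumption \ref{ass1} with constant $L_0$, and suppose that $\mathbf 1^\top x\ge-R_0$ at all its global minimizers. Put $f(x)=f_0(x)+\phi(-R_0-\mathbf 1^\top x)$. In both cases below, $f$ and $f_0$ have the same minimum and the same global minimizers.
\begin{itemize}
\item[(i)] If $\phi(t)=3L_0\max\{t,0\}$, then $f$ satisfies Assumption \ref{ass1}, and $g$ couples the coordinates of $f$ for every $\sigma>0$.
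\item[(ii)] If $f_0,\phi\in C^2$, $\phi$ is convex, $\phi=0$ on $(-\infty,0]$ and $\phi'=4L_0$ on $[1,\infty)$, then $\nabla f$ couples the coordinates of $f$.
\end{itemize}
\end{proposition}

\begin{proof}
The penalty is nonnegative and vanishes at the global minimizers of $f_0$, which proves the first claim.

(i) On the half-space $\{\mathbf 1^\top x<-R_0\}$, the function $f$ is strictly decreasing in each coordinate. Its level sets are therefore null, and its minimizers $x$ on axis-parallel lines lie outside this half-space. At such points $g_l(x)\ge-L_0$. On the other hand, $g_l(y)\le-2L_0$ whenever $\mathbf 1^\top y\le-R_0-\sigma$.

(ii) At a minimizer $x$ on a line with direction $e_m$, we have $\phi'(-R_0-\mathbf 1^\top x)=\partial_mf_0(x)\le L_0$. Hence $\partial_lf(x)\ge-2L_0$, whereas $\partial_lf(y)\le-3L_0$ whenever $\mathbf 1^\top y\le-R_0-1$.
\end{proof}

\section{Global consensus analysis}\label{sec4}

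\subsection{Emergence of the consensus point}
Both \eqref{escbo} and \eqref{best} are of the form
\begin{equation}\label{general}
v^{i,k+1}=\bar v^k+\theta^k\odot(v^{i,k}-\bar v^k)-\alpha_kG(v^{i,k}),
\end{equation}
where $\bar v^k$ belongs to the convex hull of the particles. We write $D_k$ for the diameter of the swarm under consideration. Define
\begin{equation}\label{majorant}
u^0=\mathbf 1,\qquad u^{k+1}_l=|\theta^k_l|u^k_l+\alpha_kL_G|u^k|,\qquad w_k=(1+|\theta^k|)\,|u^k|.
\end{equation}
These variables do not depend on $\beta$. Logarithmic and fractional moment criteria for consensus appear in \cite{GHN,BHW}. We need the following version with a gradient step.

\begin{theorem}\label{th-cons}
For admissible $G$, every solution of \eqref{general} satisfies
\begin{equation}\label{increment}
D_k\le D_0|u^k|,\qquad|v^{i,k+1}-v^{i,k}+\alpha_kG(v^{i,k})|\le D_0w_k.
\end{equation}
If $\Lambda<0$, there is $s\in(0,1]$ with $\E|\theta^0_1|^s<1$, and
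\begin{equation}\label{smoment}
\E w_k^s\le C\prod_{j<k}\left(\E|\theta^0_1|^s+d(\alpha_jL_G)^s\right).
\end{equation}
If also $\sum_k\alpha_k<\infty$, then all particles converge a.s.\ to a common point.
\end{theorem}

\begin{proof}
Subtracting two equations in \eqref{general} gives
\begin{equation}\label{pair}
v^{i,k+1}-v^{j,k+1}=\theta^k\odot(v^{i,k}-v^{j,k})-\alpha_k\big(G(v^{i,k})-G(v^{j,k})\big).
\end{equation}
By induction, $|v^{i,k}_l-v^{j,k}_l|\le D_0u^k_l$. Together with $|v^{i,k}-\bar v^k|\le D_k$, this proves \eqref{increment}.

The function $s\mapsto\E|\theta^0_1|^s$ has value $1$ and derivative $\Lambda$ at $0$, so the required $s$ exists. By subadditivity of $t\mapsto t^s$,
\[
\E\sum_l(u^{k+1}_l)^s\le\left(\E|\theta^0_1|^s+d(\alpha_kL_G)^s\right)\E\sum_l(u^k_l)^s.
\]
Since $\theta^k$ is independent of $u^k$, we get \eqref{smoment}. For summable step sizes, its right side decays geometrically. Then $\E(\sum_kw_k)^s\le\sum_k\E w_k^s<\infty$. By \eqref{increment}, each trajectory is a.s.\ Cauchy and $D_k\to0$.
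\end{proof}

We denote the limits of \eqref{escbo} and \eqref{best} by $x_\infty$ and $y_\infty$.

\subsection{The consensus point for large $\beta$}

\begin{proposition}\label{pr-limit}
Suppose that $\Lambda<0$, $\sum_k\alpha_k<\infty$ and $\alpha_kL_G<1$ for all $k$.
\begin{itemize}
\item[(i)] Along any sequence of parameters $(\beta,\sigma)$ such that $\beta\to\infty$ and $g\to G$ uniformly, $x^{i,k}\to y^{i,k}$ a.s.\ for all $i$ and $k$.
\item[(ii)] If $\sigma$ is fixed and $G=g$, then $x_\infty\to y_\infty$ a.s.\ as $\beta\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that $(y^{i,k})_{i\in[N]}$ has an absolutely continuous law for each $k$. For a fixed leader index $j$ and noise vector $\theta$, the update \eqref{best} is a Lipschitz map of $\R^{Nd}$. Its derivative is block triangular, with determinant
\[
\det\big(I_d-\alpha_k\nabla G(y^j)\big)\prod_{i\ne j}\det\big(\operatorname{diag}\theta-\alpha_k\nabla G(y^i)\big)
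\]
at almost every configuration. Since $\alpha_kL_G<1$, this is a nonzero polynomial in $\theta$. By Fubini's theorem, for almost every $\theta$ it is nonzero at almost every configuration. The area formula then shows that preimages of null sets are null. A union over $j$ and induction on $k$ prove the claim.

By Assumption \ref{ass1} and Fubini's theorem, the sets $\{f(y^i)=f(y^j)\}$ with $i\ne j$ are null. Thus a.s.\ no two particles of \eqref{best} ever have equal values at the same time. If $x^{i,k}\to y^{i,k}$ for all $i$, the weights in \eqref{escbo} therefore concentrate on the leader, and $\bar x^k\to y^{\star,k}$. Induction on $k$ proves (i).

By \eqref{increment}, both $|x_\infty-x^{1,k}|$ and $|y_\infty-y^{1,k}|$ are at most $\sum_{j\ge k}(D_0w_j+L\alpha_j)$. This bound is independent of $\beta$ and tends to zero a.s., so (ii) follows from (i).
\end{proof}

\section{Convergence in probability}\label{sec5}

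For $\lambda\in(0,2)$ and a large integer $n$, we use the parameters
\begin{equation}\label{param}
\delta=\delta_n,\qquad K=n^{2d+2},\qquad
\alpha_k=\begin{cases}\alpha:=K^{-3},&k<K,\\0,&k\ge K,\end{cases}
\end{equation}
with $\delta_n$ from \eqref{deltan}. Thus $\alpha=n^{-A}$ with $A=6d+6$. Recall that $h=\lceil\log^2n\rceil$.

\subsection{Exploration by the best-particle process}\label{sec5.1}
In this subsection, $G$ is admissible and couples the coordinates of $f$. We run \eqref{best} with the parameters \eqref{param} from a deterministic configuration with $D_0>0$. Constants, and the meaning of ``large $n$'', may depend on $f$, $G$, $N$, $\lambda$ and this configuration.

Choose $R$ such that the compact set $\X=\{f\le b_0+1\}$ lies in $[-R,R]^d$. For large $n$ we have $K\alpha L^2\le1$ and $\alpha L\le1$. By \eqref{mono} and the sentence preceding it, at every time both the current leader and the previous leader are located in $\X$.

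Fix a coordinate $l$ and a starting time $k$, and put $\Theta_p=\theta^k_l\cdots\theta^{k+p-1}_l$, with $\Theta_0=1$. Let $z_p=y^{i,k+p}_l-y^{j,k+p}_l$. Dividing \eqref{pair} and \eqref{best} by these products and summing, we obtain
\begin{align}
\left|\frac{z_q}{\Theta_q}-z_0\right|&\le2\alpha L\sum_{p=1}^q|\Theta_p|^{-1},\label{V1}\\
\left|\frac{y^{i,k+q}_l}{\Theta_q}-y^{i,k}_l\right|&\le(2R+1)\sum_{p=0}^q|\Theta_p|^{-1}.\label{V2}
\end{align}

We begin with a uniform form of Definition \ref{def-couple}.

\begin{lemma}\label{le-line}
There is $\gamma\in(0,1)$ with the following property. For all $x\in\X$ and $m\in[d]$, there is $t$ with $|t|\le1/\gamma$ such that the cube $U=\{y:|y-x-te_m|\le\gamma\}$ satisfies one of the following:
\begin{itemize}
\item[(a)] $f(y)\le f(x)-\gamma$ for all $y\in U$;
\item[(b)] $|G_l(y)-G_l(x')|\ge\gamma$ for all $l\in[d]$, all $y\in U$, and all $x'$ within distance $\gamma$ of the line $x+\R e_m$ such that $f(x')\le f(x)+\gamma$.
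\end{itemize}
\end{lemma}

\begin{proof}
Both alternatives persist when $\gamma$ decreases. By compactness, it suffices to find, for each $x_0\in\X$ and each $m$, numbers $t$ and $\gamma$ that work for all $x$ with $|x-x_0|\le\gamma$.

If $x_0$ does not minimize $f$ on $x_0+\R e_m$, continuity gives (a). Otherwise, let $x_0+te_m$ be the point given by Definition \ref{def-couple}. Suppose that (b) fails along a sequence $\gamma\to0$, at points $x\to x_0$. The corresponding points $x'$ are bounded, by coercivity. A subsequence of them converges to a minimizer $x''$ of $f$ on $x_0+\R e_m$, and $G_l(x'')=G_l(x_0+te_m)$ for some $l$. This contradicts the choice of $t$.
\end{proof}

We call a time $k$ \emph{ready} if $1\le D_k\le1/\alpha$. We call it \emph{successful} if, for some $p\in[k,k+4h)$,
\begin{equation}\label{success}
b_{p+1}\le b_p-\gamma\qquad\text{or}\qquad b_{p+1}\le f^*+\tfrac13n^{-1/(4d)}.
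\end{equation}

\begin{lemma}\label{le-round}
For large $n$ and every $k\le K-4h$, we have $\PP(k\text{ is successful}\mid\F_k)\ge n^{-11/40}$ on the event that $k$ is ready.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1/4)$. We impose conditions on consecutive blocks of noise and bound the conditional probability of each condition given the past. We say that a coordinate \emph{follows slope $a$} during a block of $h$ steps if the products formed from the start of that block satisfy
\[
n^{ap/h-\epsilon}\le|\Theta_p|\le n^{ap/h+\epsilon},\qquad0\le p\le h.
\]
By Lemma \ref{le-walk}(i), all coordinates follow prescribed bounded slopes with conditional probability at least $c$. The slopes may depend on the past. In this proof, $c$ may depend on $\epsilon$, but constants in exponents of $n$ do not.

\smallskip
\noindent\textbf{Step 1: adjusting the diameter.}
Write $D_k=n^\kappa$ with $0\le\kappa\le A$, and let all coordinates follow slope $2\epsilon-\kappa$. Then $|\Theta_h/\Theta_p|\le n^{4\epsilon}$. By \eqref{V1}, $|z_h-\Theta_hz_0|\le2\alpha Lhn^{4\epsilon}\le1$ for every pair and every coordinate. Since $n^\epsilon\le|\Theta_h|D_k\le n^{3\epsilon}$, the new diameter lies in $[2,2n^{3\epsilon}]$.

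\smallskip
\noindent\textbf{Step 2: placing the swarm near a line.}
Let $x$ be the position of the current leader. Choose $i$ and $m$ that maximize $\ell=|y^i_m-x_m|$, so that $1\le\ell\le2n^{3\epsilon}$. Take $t$ and $U$ from Lemma \ref{le-line}. Require the next noise vector to satisfy
\[
|\theta_m(y^i_m-x_m)-t|\le\gamma/2,\qquad|\theta_l|\le\gamma/(2\ell)\quad(l\ne m).
\]
Each component is confined to an interval of length $\gamma/\ell$ inside $[-2/\gamma,2/\gamma]$. The probability is therefore at least $cn^{-3d\epsilon}$.

For large $n$, $\alpha L\le\gamma/2$ and $\alpha L^2\le\gamma$. After this step, particle $i$ lies in $U$, all particles are within $\gamma$ of $x+\R e_m$, and the diameter is at most $4/\gamma$. In case (a) of Lemma \ref{le-line}, time $k$ is already successful. In case (b), \eqref{mono} shows that the new leader $j$ satisfies
\begin{equation}\label{Gsep}
|G_l(y^i)-G_l(y^j)|\ge\gamma\qquad\text{for all }l\in[d].
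\end{equation}
We continue in case (b).

\smallskip
\noindent\textbf{Step 3: separating particle $i$ in every coordinate.}
Relabel the current time as $0$. Set
\[
\mathcal I=\Big\{i':|y^{i',0}-y^{j,0}|\le\frac{\gamma}{2L_G}\Big\},\qquad M=3+\frac{32L+8NRL_G}{\gamma}.
\]
For $i'\in\mathcal I$, the number $\Delta=G_l(y^{i,0})-G_l(y^{i',0})$ satisfies $|\Delta|\ge\gamma/2$ by \eqref{Gsep}. For the pair $(i,i')$ we have $z_1=\theta^0_lz_0-\alpha\Delta$. The inequality $|z_1|<\alpha|\Delta|/2$ is impossible if $z_0=0$. If $z_0\ne0$, it confines $\log|\theta^0_l|$ to an interval of length $\log3$. Removing at most $N$ such intervals from $[\log M,\log(4^NM)]$ leaves measure at least $N\log(4/3)$. Hence, with probability at least $c$,
\begin{equation}\label{seed}
\theta^0_l\in[M,4^NM],\qquad|y^{i,1}_l-y^{i',1}_l|\ge\alpha\gamma/4\qquad(l\in[d],\ i'\in\mathcal I).
\end{equation}

During the next $p_0=\lceil2\epsilon\log n\rceil$ steps, require all noise components $\theta_l$ to lie in $[M,2M]$. This has probability at least $cn^{-C\epsilon}$. Then let all coordinates follow slope $A+1$. These blocks end at time $q=1+p_0+h$. Since $M^{p_0}\ge n^{2\epsilon}$, the products $\Theta'_p=\theta^1_l\cdots\theta^p_l$ satisfy
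\[
\sum_{p=1}^{q-1}|\Theta'_p|^{-1}\le\frac1{M-1}+hn^{-\epsilon}\le\frac2M,\qquad|\Theta'_{q-1}|\ge n^{A+1+\epsilon}.
\]
Applying \eqref{V1} from time $1$ and using \eqref{seed}, we get
\begin{equation}\label{far}
|y^{i,q}_l-y^{i',q}_l|\ge n^{A+1+\epsilon}\alpha\Big(\frac\gamma4-\frac{4L}M\Big)\ge\frac\gamma8n^{1+\epsilon}\ge2n\qquad(l\in[d],\ i'\in\mathcal I).
\end{equation}

We claim that the leader at time $q$ belongs to $\mathcal I$. The products formed from time $0$ satisfy $|\Theta_p|\ge M$ for $1\le p\le q$, and $\sum_{p=1}^q|\Theta_p|^{-1}\le(1+2/M)/M\le1$. Thus \eqref{V1} gives, for every pair,
\begin{equation}\label{rigid}
|z_p/\Theta_p-z_0|\le2\alpha L,\qquad1\le p\le q.
\end{equation}
If the lead passes from one particle to another at a time $p\in[1,q]$, then both are in $\X$ at that time, so $|z_p|\le2R$. By \eqref{rigid}, their distance at time $0$ was at most $2R/M+2\alpha L$. After erasing loops, the final leader is joined to $j$ by fewer than $N$ such pairs. The claim follows because $N(2R/M+2\alpha L)\le\gamma/(2L_G)$ for large $n$.

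The leader lies in $[-R,R]^d$, so \eqref{far} gives $|y^{i,q}_l|\ge n$. By \eqref{rigid}, we also have $|y^{i,q}_l|\le R+|\Theta_q|(4/\gamma+2\alpha L)$, where $|\Theta_q|\le4^NM(2M)^{p_0}n^{A+2}$. Therefore $|y^{i,q}_l|=n^{\kappa_l}$ with $1\le\kappa_l\le C$ for every $l$.

\smallskip
\noindent\textbf{Step 4: returning to a moderate scale.}
Let coordinate $l$ follow the negative slope $4\epsilon-\kappa_l$. Within this block, $|\Theta_h/\Theta_p|\le n^{2\epsilon}$. By \eqref{V2}, the new value of $y^i_l$ differs by at most $(2R+1)(h+1)n^{2\epsilon}$ from a number with modulus in $[n^{3\epsilon},n^{5\epsilon}]$. For large $n$, it follows that
\[
1\le|y^i_l-y^\star_l|\le2n^{5\epsilon}\qquad\text{for all }l\in[d].
\]

\noindent\textbf{Step 5: hitting a minimizer.}
The next step brings particle $i$ within $n^{-1/(4d)}/(3L)$ of $x^*$ if each $\theta_l$ falls in a certain interval of length at least $cn^{-1/(4d)-5\epsilon}$. Since $x^*,y^\star\in\X$ and $|y^i_l-y^\star_l|\ge1$, these intervals lie in a fixed bounded set. This event has probability at least $cn^{-1/4-5d\epsilon}$, and it implies the second alternative in \eqref{success}.

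\smallskip
The five steps use at most $3h+p_0+3\le4h$ iterations. Their joint conditional probability is at least $cn^{-1/4-C\epsilon}$. Choosing $\epsilon$ with $C\epsilon<1/40$ completes the proof.
\end{proof}

Next we show that there are enough ready times. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first ready time $k\ge\tau_j+4h$, or $\infty$ if there is none.

\begin{lemma}\label{le-count}
With $J=\lceil n^{3/10}\rceil$, we have $\PP(\tau_{J+1}\le K)\to1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $m_k$ be the least coordinate in which the diameter $D_k$ is attained, and put $W_k=\sum_{p<k}\log|\theta^p_{m_p}|$. Since $m_k$ is $\F_k$-measurable, $W_{k+1}-W_k$ is independent of $\F_k$ and distributed as $\xi$. Let $T_j$ be the times in Lemma \ref{le-walk}(iii) for the $d$ walks $\sum_{p<k}\log|\theta^p_l|$. Consider the events
\begin{align*}
\mathcal E_1&=\big\{|\theta^k_l|\ge\sqrt\alpha\ \text{ for all }k<K,\ l\in[d]\big\},\\
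\mathcal E_2&=\Big\{\max_{4h\le p\le n}(W_{\tau_j+p}-W_{\tau_j})\ge\log n\ \text{ for all }j\le J\text{ with }\tau_j<\infty\Big\},\\
\mathcal E_3&=\big\{T_{(J+1)n}\le K\big\}.
\end{align*}
The density bound gives $\PP(\mathcal E_1^c)\le CK^{-1/2}$. The strong Markov property and Lemma \ref{le-walk}(ii) give $\PP(\mathcal E_2^c)\le CJn^{-1/3}\log n$. Lemma \ref{le-walk}(iii) and Markov's inequality give $\PP(\mathcal E_3^c)\le CJ/n$. All three bounds tend to zero, so we may work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

By \eqref{pair} and $\mathcal E_1$, for $k<K$,
\[
D_{k+1}\ge(|\theta^k_{m_k}|-\alpha L_G)D_k\ge(1-L_G\sqrt\alpha)\,|\theta^k_{m_k}|D_k.
\]
Since $(1-L_G\sqrt\alpha)^K\ge\frac12$ for large $n$,
\begin{equation}\label{lowerD}
D_{k'}\ge\tfrac12D_k\mathrm e^{W_{k'}-W_k},\qquad k\le k'\le K.
\end{equation}
In particular, $D_{k+1}\ge\frac12\sqrt\alpha D_k$. Up to time $K$, the diameter therefore cannot pass in one step from above $1/\alpha$ to below $1$. At a time $T_j\le K$, the products formed from time $0$ satisfy $|\Theta_{T_j}|\le|\Theta_p|$ for $0\le p\le T_j$, in every coordinate. Hence \eqref{V1} yields
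\begin{equation}\label{upperD}
D_{T_j}\le D_0+2\alpha LK\le1/\alpha.
\end{equation}

We prove by induction that $\tau_j\le T_{jn}$ for $j\le J+1$. The case $j=0$ is clear. If it holds for some $j\le J$, then $\tau_j+n\le T_{(j+1)n}\le K$. By $\mathcal E_2$ and \eqref{lowerD}, some $k\in[\tau_j+4h,\tau_j+n]$ satisfies
\[
D_k\ge\tfrac n2\min\{1,D_0\}\ge1.
\]
Let $k'\ge k$ be the first time with $D_{k'}\le1/\alpha$. By \eqref{upperD}, $k'\le T_{(j+1)n}$. This time is ready, because the diameter cannot jump over $[1,1/\alpha]$. Thus $\tau_{j+1}\le T_{(j+1)n}$, which completes the induction and the proof.
\end{proof}

\begin{proposition}\label{pr-explore}
As $n\to\infty$, $\PP\big(f(y_\infty)-f^*\le\frac23n^{-1/(4d)}\big)\to1$. The same holds for random initial points satisfying Assumption \ref{ass2}.
\end{proposition}

\begin{proof}
For $1\le j\le J$, let $\mathcal B_j$ be the event that $\tau_j>K-4h$ or $\tau_j$ is successful. Then $\mathcal B_j\in\F_{\tau_{j+1}}$, and $\PP(\mathcal B_j\mid\F_{\tau_j})\ge n^{-11/40}$ by Lemma \ref{le-round}. The number of these events that occur stochastically dominates a binomial variable with mean $Jn^{-11/40}\ge n^{1/40}$. Hence it tends to infinity in probability. By Lemma \ref{le-count}, with probability tending to one, $[0,K]$ contains more than $(b_0-f^*+1)/\gamma$ non-overlapping blocks of $4h$ steps that start at successful times.

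By \eqref{mono}, the increases of $b_k$ add up to at most $K\alpha L^2\le1$. The first alternative in \eqref{success} can therefore occur at most $(b_0-f^*+1)/\gamma$ times, so the second must occur. Using \eqref{mono} again, we obtain
\[
f(y_\infty)=\lim_{k\to\infty}b_k\le f^*+\tfrac13n^{-1/(4d)}+L^2K^{-2}\le f^*+\tfrac23n^{-1/(4d)}
\]
for large $n$. Under Assumption \ref{ass2}, $D_0>0$ a.s. Conditioning on the initial points and applying dominated convergence proves the last statement.
\end{proof}

\subsection{Error estimate for Lipschitz objectives}
We can now prove our main result.

\begin{theorem}\label{th-main}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Fix $\lambda\in(0,2)$ and $\sigma>0$, and suppose that $g$ couples the coordinates of $f$. Then the ESCBO algorithm with the parameters \eqref{param} has an almost sure consensus point $x_\infty$ for every $\beta>0$, and
\[
\lim_{n\to\infty}\limsup_{\beta\to\infty}\PP\left(f(x_\infty)-f^*>n^{-1/(4d)}\right)=0.
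\]
In particular, for all $\varepsilon,\zeta\in(0,1)$ there are $n$ and $\beta_0$ such that $\PP(f(x_\infty)-f^*\le\varepsilon)\ge1-\zeta$ for every $\beta\ge\beta_0$.
\end{theorem}

\begin{proof}
Since $\Lambda=-1/n<0$, Theorem \ref{th-cons} gives the consensus point. Take $G=g$ and $n$ so large that $\alpha L_G<1$. By Proposition \ref{pr-limit}(ii), the upper limit in $\beta$ is at most $\PP(f(y_\infty)-f^*\ge n^{-1/(4d)})$. This tends to zero by Proposition \ref{pr-explore}.
\end{proof}

\begin{remark}
By Proposition \ref{pr-penalty}(i), two particles suffice for every problem satisfying Assumption \ref{ass1}, once a hinge penalty has been added. Since $f_0\le f$ and the minima agree, the error bound also holds for the original objective $f_0$.
\end{remark}

\subsection{Convergence rate under a stronger condition}
We now turn to smooth objectives, for which \cite{WWB} obtains the rate $\mathcal O(\log\beta/\beta)$.

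\begin{assumption}\label{ass3}
The function $f$ is $C^2$ with bounded Hessian. Its global minimizer $x^*$ is unique, and $\nabla^2f(x^*)$ is positive definite.
\end{assumption}

\begin{theorem}\label{th-rate}
Let Assumptions \ref{ass1}--\ref{ass3} hold, and let $\zeta\in(0,1)$. Consider either of the following settings.
\begin{itemize}
\item[(a)] $\Lambda(\lambda,\delta)<0$, $x^*\in\operatorname{supp}\rho$ and $N\ge C_0\log(2/\zeta)$, where $C_0$ is a suitable constant depending only on $f$ and $\rho$. In this case put $K=0$.
\item[(b)] $N\ge2$ and $\rho$ are arbitrary, $\lambda\in(0,2)$, and $\nabla f$ couples the coordinates of $f$. The numbers $\delta$, $K$ and $(\alpha_k)_{k<K}$ are given by \eqref{param} with a sufficiently large fixed $n$.
\end{itemize}
Then there are $K_1\ge K$, $\omega\in(0,1)$ and $\alpha',\beta_0,\sigma_0>0$ with the following property. Take any $\beta\ge\beta_0$, any $\sigma\in(0,\sigma_0]$ and any integer $K_2\ge0$. For $k\ge K$, let $\alpha_k=\alpha'$ if $K_1\le k<K_1+K_2$, and $\alpha_k=0$ otherwise. Then
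\[
\PP\left(f(x_\infty)-f^*\le C_1(\omega^{2K_2}+\sigma^2)\right)\ge1-\zeta,
\]
where $C_1$ depends only on $f$.
\end{theorem}

\begin{proof}
Let $L_G$ be a Lipschitz constant of $\nabla f$, and hence of $g$ for every $\sigma$. Choose $r,\mu>0$ such that $\nabla^2f\succeq\mu I_d$ on $\{\|x-x^*\|\le r\}$. By coercivity and uniqueness, there is $\varepsilon_0>0$ such that $f(x)\le f^*+\varepsilon_0$ implies $\|x-x^*\|<r/3$.

Run \eqref{best} with $G=\nabla f$, the given step sizes for $k<K$, and zero step sizes afterwards. In both settings,
\begin{equation}\label{basin}
\PP(f(y_\infty)\le f^*+\varepsilon_0)\ge1-\zeta/2.
\end{equation}
In (a), this follows from $f(y_\infty)\le b_0$ if we take $C_0=1/\rho(\{f\le f^*+\varepsilon_0\})$. In (b), it follows from Proposition \ref{pr-explore}. There we also take $n$ so large that $\alpha L_G<1$.

Let $s$ be as in Theorem \ref{th-cons}. Choose $\alpha'>0$, and then $\omega$, such that
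\[
\alpha'\sup_x\|\nabla^2f(x)\|\le1,\qquad\vartheta:=\E|\theta^0_1|^s+d(\alpha'L_G)^s<1,\qquad\max\{\vartheta^{1/s},1-\alpha'\mu\}<\omega<1.
\]
Define $w_j$ by \eqref{majorant}, using the constant step size $\alpha'$ and the noise from time $K_1$ onward. Put $\Gamma=\sum_{j\ge0}\omega^{-j-1}w_j$. The law of $\Gamma$ does not depend on $K_1$, $K_2$, $\beta$ or $\sigma$, and $\E\Gamma^s<\infty$ by \eqref{smoment}. Fix $\Gamma_0$ with $\PP(\Gamma>\Gamma_0)\le\zeta/4$.

Consider the open set of configurations
\[
\mathcal U=\Big\{(v^i)_{i\in[N]}:\ \|v^1-x^*\|<r/3,\ \ \sqrt d\,\Gamma_0\max_{i,j}|v^i-v^j|<r/3\Big\}.
\]
By \eqref{basin} and Theorem \ref{th-cons}, we can fix $K_1\ge K$ such that $(y^{i,K_1})_i\in\mathcal U$ with probability greater than $1-3\zeta/4$. By \eqref{bias} and Proposition \ref{pr-limit}(i), there are $\beta_0$ and $\sigma_0\le\mu r/(3\sqrt dL_G)$ such that the same holds for $(x^{i,K_1})_i$ whenever $\beta\ge\beta_0$ and $\sigma\le\sigma_0$. None of these choices involves $K_2$. From now on we work on the event that $(x^{i,K_1})_i\in\mathcal U$ and $\Gamma\le\Gamma_0$. It has probability at least $1-\zeta$.

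Set $a_j=\|x^{1,K_1+j}-x^*\|$. For $\|x-x^*\|\le r$, the Hessian bounds give
\[
\|x-\alpha'\nabla f(x)-x^*\|\le(1-\alpha'\mu)\|x-x^*\|.
\]
The majorant \eqref{majorant} is nondecreasing in the step sizes, so \eqref{increment} holds from time $K_1$ with our $w_j$. Together with \eqref{bias}, this shows that
\[
a_{j+1}\le(1-\alpha'\mu)a_j+\sqrt dD_{K_1}w_j+\sqrt d\,\alpha'L_G\sigma
\]
whenever $j<K_2$ and $a_j\le r$. By induction,
\[
a_j\le\omega^j\Big(\frac r3+\sqrt dD_{K_1}\sum_{p<j}\omega^{-p-1}w_p\Big)+\frac{\sqrt dL_G\sigma}{\mu}\le r,\qquad0\le j\le K_2.
\]
After time $K_1+K_2$, the particle travels a Euclidean distance of at most
\[
\sqrt dD_{K_1}\sum_{j\ge K_2}w_j\le\omega^{K_2}\sqrt dD_{K_1}\Gamma\le\omega^{K_2}r/3.
\]
Therefore $\|x_\infty-x^*\|\le r\omega^{K_2}+\sqrt dL_G\sigma/\mu$. The theorem follows, since $\nabla f(x^*)=0$ and the Hessian is bounded.
\end{proof}

\begin{remark}
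Setting (a) includes every pair $(\lambda,\delta)$ with $\delta>0$ that is admitted in \cite{WWB}. In both settings, a gap of $\varepsilon$ is reached with $K_2=\mathcal O(\log(1/\varepsilon))$ and $\sigma$ of order $\sqrt\varepsilon$, while $N$, $\beta$ and $K_1$ stay fixed. For a direct comparison with $\mathcal O(\log\beta/\beta)$, take $K_2=\lceil\beta\rceil$ and $\sigma=\mathrm e^{-\beta}$. The gap is then $\mathcal O(\mathrm e^{-c\beta})$ with probability at least $1-\zeta$.
\end{remark}

\section{Comparison with the vanilla-CBO algorithm}\label{sec6}

The step sizes in \eqref{param} add up to only $K^{-2}$. We show that they nevertheless cannot be set to zero.

\begin{theorem}\label{th-vanilla}
Let $d\ge3$. Suppose that a sublevel set $\{f\le t_0\}$ is the union of compact sets $\X_1$ and $\X_2$ such that $x_l\ne x'_l$ for all $x\in\X_1$, $x'\in\X_2$ and $l=1,2,3$. Let $x^\circ\in\X_1$ satisfy $f(x^\circ)<t_0$, and let $0<\varepsilon<\min_{\X_1}f-f^*$. For every $N\ge2$ and $\zeta\in(0,1)$ there is $r>0$ with the following property. If $\rho$ is supported in $\{|x-x^\circ|\le r\}$ and $\alpha_k\equiv0$, then
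\[
\liminf_{\beta\to\infty}\PP\left(f(x_\infty)-f^*>\varepsilon\right)\ge1-\zeta
\qquad\text{for all }\lambda,\delta>0\text{ with }\Lambda(\lambda,\delta)<0.
\]
\end{theorem}

\begin{proof}
For small $r$, all particles start in $\X_1$. By Proposition \ref{pr-limit}(ii), it suffices to show that the leader of \eqref{best} stays in $\X_1$ forever with probability at least $1-\zeta$. All constants below are independent of $\lambda$, $\delta$ and $r$.

By compactness, $0<c_1\le|x_l-x_l'|\le c_2$ for $x\in\X_1$, $x'\in\X_2$ and $l\le3$. A particle does not move in a step in which it leads, and $b_k$ is nonincreasing. At the first time the leader is outside $\X_1$, there is therefore one particle in $\X_1$ and another in $\X_2$. By \eqref{pair},
\[
|y^{i,k}_l-y^{j,k}_l|=\mathrm e^{S_{k,l}}|y^{i,0}_l-y^{j,0}_l|,\qquad S_{k,l}:=\sum_{p<k}\log|\theta^p_l|.
\]
Condition on the initial points. An exit from $\X_1$ requires $(S_{k,1},S_{k,2},S_{k,3})$ to hit one of at most $N^2$ boxes. Each box has side length $\log(c_2/c_1)$ and lies in $[H,\infty)^3$, where $H=\log(c_1/(2r))$. It remains to show that the probability of hitting one such box tends to zero as $H\to\infty$, uniformly in $\lambda$ and $\delta$.

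Let $\nu$ be the variance of a step. Up to an additive constant, a step is distributed as $\log|a+Z|$, where $Z$ is standard normal and $a=|1-\lambda|/\delta$. Its variance and third absolute central moment are positive and continuous in $a\in[0,\infty)$. Moreover, $a\log|1+Z/a|\to Z$ in $L^3$ as $a\to\infty$. Indeed, on $\{|Z|\le a/2\}$ this variable is dominated by $2|Z|$. The complement contributes
\[
\frac{a^4}{\sqrt{2\pi}}\int_{|t|>1/2}\big|\log|1+t|\big|^3\mathrm e^{-a^2t^2/2}\,\mathrm dt\longrightarrow0
\]
to its third absolute moment. Consequently, for all $a$, we have $\nu\le C$, and the third absolute central moment of a step is at most $C\nu^{3/2}$.

\smallskip
\noindent\textbf{Case 1}: $|\Lambda|\ge\nu$. By Proposition \ref{classical}(i), the hitting probability is at most $1/(2H)$.

\smallskip
\noindent\textbf{Case 2}: $|\Lambda|<\nu$. Put $q=\lceil1/\nu\rceil$, so that $1\le q\nu\le C$. An increment over at most $q$ steps has second moment at most $q\nu+(q\nu)^2\le C$. By Chebyshev's inequality and the strong Markov property, there is a constant $C'$ with the following property. If the walk hits the box, then at the next multiple of $q$ it is within $C'$ of the box, with conditional probability at least $1/2$.

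Each side $I$ of the enlarged box has bounded length and lies in $[H-C',\infty)$. Proposition \ref{classical}(ii) gives $\PP(S_{jq,l}\in I)\le Cj^{-1/2}$. Since $\Lambda<0$, Chebyshev's inequality gives $\PP(S_{jq,l}\in I)\le Cj/H^2$ for $H\ge2C'$. The three coordinates are independent, so the hitting probability is at most
\[
C\sum_{j\ge1}\min\{j^{-3/2},\,j^3H^{-6}\}.
\]
This tends to zero as $H\to\infty$, by dominated convergence.
\end{proof}

\begin{remark}
Let $f$ be obtained from $f_0(x)=\min\{1+\|x\|,\|x-5\cdot\mathbf 1\|\}$ as in Proposition \ref{pr-penalty}(i), with $R_0=d\ge3$. Theorem \ref{th-vanilla} applies with $t_0=2$, $x^\circ=0$ and any $\varepsilon<1$. Theorem \ref{th-main} applies to the same $f$, $N$ and $\rho$. Thus, for large $\beta$, vanilla-CBO fails on this problem with probability close to one, while ESCBO succeeds with probability close to one.
\end{remark}

\section{Conclusion}
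We have replaced the essential-infimum estimate for the ESCBO algorithm by convergence in probability, valid for two or more particles and any absolutely continuous initial law. For smooth objectives, the error bound does not depend on $\beta$ once $\beta$ exceeds a threshold that is independent of the accuracy. In dimension at least three, the fixed-swarm guarantee is false without the gradient step.

The results have some limits. Theorem \ref{th-main} uses stronger noise than \cite{WWB} admits, and it assumes coercivity, null level sets and the coupling condition. The thresholds for $n$ and $\beta$ come from compactness and limiting arguments, and they are not explicit. The number $K=\varepsilon^{-8d(d+1)}$ of exploration steps used for accuracy $\varepsilon=n^{-1/(4d)}$ is polynomial in $1/\varepsilon$, but it is not a practical prescription. Explicit thresholds and the best exponent are left for future work.

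\end{document}
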